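# Exact Linear Programs for Risk-Sensitive Cost Minimization in Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controlled Markov chain with finitely many states and actions, we give one finite linear program whose feasible points yield policies that minimize the risk-sensitive average cost from every initial state. A semi-infinite extension, with constraints indexed by one real number, also yields the exact optimal costs. Irreducibility is not assumed. An example shows that the linear program previously proposed for this problem can have the wrong value.

## I. Introduction

The growth rate of the expected exponential of a cumulative cost was studied as a control criterion by Howard and Matheson [11]. When this rate is to be maximized, a variational formula [3] leads to a semi-infinite linear program [8], and there is also a formulation as a finite convex program [1]. These arguments do not carry over to minimization.

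For minimization, Arapostathis and Borkar [4] proposed a semi-infinite linear program derived from a single controller game, which is also used in [5], [9]. Their main result asserts that, without irreducibility, this program gives the optimal cost over stationary policies for the worst initial state, together with a pure optimal policy. Section V shows that the assertion fails for a chain with two states and positive transition probabilities.

The other methods known to us are iterative or involve a search. One can improve policies by solving successive eigenvalue problems [11], [15]. One can also test a trial value of the growth rate by linear inequalities, which leads to a quasiconvex problem (see [6], [14], [16]). We know of no earlier formulation as a single linear or convex program whose size is polynomial in the numbers of states and actions.

Our observation is that the unknown eigenvalue can be eliminated. We take as variables the outer product of a right and a left eigenvector, and the same product multiplied by the eigenvalue. These two matrices satisfy linear inequalities in which the eigenvalue does not appear. Even when the rank one condition is dropped, the inequalities still identify optimal actions. For an arbitrary chain with $s$ states and a finite action set $\mathcal U$, this gives the following results.

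- A **finite** linear program with $O(s^2|\mathcal U|)$ variables is always feasible, and each feasible point yields a pure stationary optimal policy (Theorem 3.1). Optimality holds among all admissible controls and from every initial state. The policy is also optimal up to a constant factor for all finite horizons.
- A semi-infinite linear program with $O(s^2|\mathcal U|)$ variables gives the exponential of the optimal cost exactly, for every initial state (Theorem 3.2). It is equivalent to a finite second-order cone program.

The data enter both programs only through the numbers $e^{c(i,u)}p(j\,|\,i,u)$. There is no trial value, discount factor or penalty parameter.

Several ingredients are known. The existence of pure optimal policies without irreducibility, and a system of optimality equations, are in [2]. Decompositions and growth estimates like those of Section II appear in [17], [20] for maximization and in [7] for minimization. We prove the form that we need. The paired eigenvector inequalities are those of the von Neumann growth model [12], and the replacement of products by new variables is the device of [13], [18]. Our contribution is the two programs and the proof that they are exact.

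Section II describes the problem and decomposes the state space. The linear programs are in Section III, and Section IV recovers the dynamic programming equations from them. Section V discusses the program of [4].

## II. The risk-sensitive control problem

Let $S=\{1,\dots,s\}$ and $\mathcal U$ be finite state and action spaces. Let $p(j\,|\,i,u)$ be a transition kernel and $c(i,u)$ a real running cost. We write $\{X_n\}$ for the state and $\{Z_n\}$ for the control. An admissible control may be randomized and may depend on the whole history. A stationary policy is a family $y(\cdot\,|\,i)$, $i\in S$, of probability vectors on $\mathcal U$. It is *pure* if these are Dirac measures. Define

$$
\lambda_i^*:=\inf_{\{Z_k\}}\limsup_{n\to\infty}\frac1n\log \mathbb E_i\Big[e^{\sum_{k<n}c(X_k,Z_k)}\Big],
\qquad
J_n^*(i):=\inf_{\{Z_k\}}\mathbb E_i\Big[e^{\sum_{k<n}c(X_k,Z_k)}\Big],
$$

where both infima are over all admissible controls. The quantity considered in [4] is $\bar\lambda^*=\max_i\lambda_i^*$. We write $J_n^y(i)$ for the above expectation under the stationary policy $y$.

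Put $K:=S\times\mathcal U$ and define two $K\times S$ matrices by

$$
M_{(i,u),j}:=e^{c(i,u)}p(j\,|\,i,u),\qquad B_{(i,u),j}:=\delta_{ij}.
$$

Inequalities between vectors or matrices are entrywise. Let

$$
(T\phi)_i:=\min_{u}(M\phi)_{(i,u)},\qquad (M_y)_{ij}:=\sum_u y(u\,|\,i)M_{(i,u),j}.
$$

Backward induction gives $J_n^*=T^n\mathbf 1$ and $J_n^y=M_y^n\mathbf 1$.

We use the following theorem of Tucker [19, Theorem 1]. *For every real matrix $G$ there are a column vector $h$ and a row vector $\ell\ge0$ such that $Gh\ge0$, $\ell G=0$, and every entry of $Gh+\ell^{\mathsf T}$ is positive.*

**Lemma 2.1.** *Let $D\subset S$ be nonempty. There exist a number $\alpha\ge0$, a column vector $r\ge0$ with support $D$, and a row vector $\ell\ge0$ with nonempty support $A\subset D\times\mathcal U$, such that:*

(a) *the vector $\sigma:=Mr-\alpha Br$ is nonnegative, vanishes on $A$, and is positive on $(D\times\mathcal U)\setminus A$;*

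(b) *$(\ell M)_j=\alpha(\ell B)_j$ for all $j\in D$.*

*If $D=S$, then $\alpha>0$.*

*Proof.* Let $M_D$ and $B_D$ be the submatrices with rows in $D\times\mathcal U$ and columns in $D$. Set

$$
\alpha:=\sup\{t\ge0:\ M_Dr\ge tB_Dr\ \text{ for some } r\in(0,\infty)^D\}. \tag{1}
$$

The set in (1) contains $0$. If $D=S$, the choice $r=\mathbf 1$ shows that $\alpha>0$.

We first show that the supremum is attained. Let $\gamma_+$ be the largest row sum of $M$, let $\gamma_-$ be its smallest positive entry, and put $R:=1+\gamma_+/\gamma_-$. Take $(t,r)$ as in (1). The inequality at a largest coordinate of $r$ gives $t\le\gamma_+$.

Arrange the coordinates of $r$ in increasing order, and suppose that two neighbors have ratio greater than $R$. Let $H$ be the set of states above this gap. Multiply the coordinates in $H$ by the factor $\tau<1$ that reduces the ratio to $R$, and call the new vector $r'$. We check each row $(i,u)$.

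- If $i\in H$, then $r'\ge\tau r$ gives $(M_Dr')_{(i,u)}\ge\tau t r_i=tr'_i$.
- If $i\notin H$ and the row has no positive entry in $H$, its inequality is unchanged.
- If $i\notin H$ and the row has a positive entry in $H$, then $(M_Dr')_{(i,u)}\ge\gamma_-Rr'_i\ge tr'_i$.

Thus $M_Dr'\ge tB_Dr'$. The other ratios of neighbors have not changed. After closing all such gaps and normalizing, we may restrict (1) to $r\in[1,R^s]^D$. By compactness the supremum is attained, at $r^0$ say.

Apply Tucker's theorem to $G:=M_D-\alpha B_D$. Put $r:=r^0+\varepsilon h$, with $\varepsilon>0$ so small that all coordinates of $r$ are positive. Then $Gr\ge\varepsilon Gh\ge0$ and $\ell Gr=0$. Hence $(Gr)_a=0$ exactly when $\ell_a>0$. If $\ell$ were zero, every entry of $Gr$ would be positive, contradicting the maximality of $\alpha$.

Finally, extend $r$ and $\ell$ by zero. On rows outside $D\times\mathcal U$ we have $\sigma=Mr\ge0$. ∎

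**Definition 2.1.** Start with $D_1:=S$. Given $D_m\neq\emptyset$, let $\alpha_m,r_m,\ell_m,A_m,\sigma_m$ be supplied by Lemma 2.1 for $D=D_m$, and put

$$
I_m:=\{i:(i,u)\in A_m\text{ for some }u\},\qquad D_{m+1}:=D_m\setminus I_m .
$$

This produces a partition $I_1,\dots,I_L$ of $S$. We set $r_{L+1}:=0$. For $i\in I_m$ let

$$
\Lambda_i:=\max_{k\le m}\alpha_k>0,\qquad d_i:=\#\{k\le m:\alpha_k=\Lambda_i\}.
$$

A stationary policy $y$ is *conserving* if $y(u\,|\,i)>0$ implies $(i,u)\in A_1\cup\dots\cup A_L$.

Pure conserving policies exist by construction. The objects of Definition 2.1 are not needed to write down the linear programs.

The support of $\ell_mB$ is $I_m$. Lemma 2.1(b) therefore gives $(\ell_mM)_j=0$ for $j\in D_{m+1}$, that is,

$$
M_{a,j}=0\qquad\text{for } a\in A_m,\ j\in D_{m+1}. \tag{2}
$$

Also, by Lemma 2.1(a),

$$
\sigma_m\ \text{ is positive on } D_{m+1}\times\mathcal U. \tag{3}
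$$

**Lemma 2.2.** *There is a constant $\kappa\ge1$ such that, for every conserving $y$, every $i\in S$ and every $n\ge1$,*

$$
\kappa^{-1}n^{d_i-1}\Lambda_i^n\le J_n^*(i)\le J_n^y(i)\le\kappa\, n^{d_i-1}\Lambda_i^n .
$$

*In particular, $\lambda_i^*=\log\Lambda_i$, and every conserving policy is optimal from every initial state.*

*Proof.* Fix $i\in I_m$ and write $\Lambda=\Lambda_i$, $d=d_i$. Let $k_1<\dots<k_d\le m$ be the indices $k \le m$ with $\alpha_k=\Lambda$. Put $\rho_h:=r_{k_h}$ for $1\le h\le d$, and $\rho_{d+1}:=0$. By Lemma 2.1(a) and (3), there is $\varepsilon>0$ such that

$$
T\rho_h\ge\Lambda(\rho_h+\varepsilon\rho_{h+1}),\qquad 1\le h\le d.
$$

The map $T$ is monotone, positively homogeneous and superadditive. Induction on $n$ thus gives

$$
T^n\rho_1\ge\Lambda^n\sum_{h=0}^{d-1}\binom nh\varepsilon^h\rho_{h+1}.
$$

Each of $\rho_1,\dots,\rho_d$ is positive at $i$, and $\mathbf 1$ dominates a positive multiple of $\rho_1$. This proves the lower bound.

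Now let $y$ be conserving. By (2), the matrix $M_y$ leads from $I_k$ only to $I_1\cup\dots\cup I_k$. By (2) and Lemma 2.1(a), its diagonal block on $I_k$ has the positive eigenvector $r_k|_{I_k}$, with eigenvalue $\alpha_k$. The entries of the $n$th power of this block are therefore at most a constant times $\alpha_k^n$, where $0^0=1$.

Expand $(M_y^n\mathbf 1)_i$ as a sum over paths. Group the paths by the blocks $m=m_1>\dots>m_h$ that they visit, and by the numbers $n_1,\dots,n_h$ of steps taken inside these blocks. Each of the finitely many sequences of blocks contributes at most a constant times

$$
\Lambda^n\sum_{n_1+\dots+n_h=n-h+1}\ \prod_{g=1}^h(\alpha_{m_g}/\Lambda)^{n_g}.
$$

The indices with $\alpha_{m_g}<\Lambda$ give convergent geometric series. Once their $n_g$ are fixed, at most $d$ of the $n_g$ remain, and their sum is prescribed. They can be chosen in at most $(n+1)^{d-1}$ ways. None of the constants depends on $y$, and the upper bound follows. ∎

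## III. Exact linear programs

Let $\mathcal C$ be the polyhedral cone of pairs $(\mu,\mu')$ of nonnegative $S\times K$ matrices satisfying

$$
B\mu'\le M\mu,\qquad \mu M\le\mu'B. \tag{4}
$$

To see where (4) comes from, take $\alpha\ge0$ and nonnegative vectors $r,\ell$ with $Mr\ge\alpha Br$ and $\ell M\le\alpha\ell B$. Then $(r\ell,\alpha r\ell)\in\mathcal C$.

**Finite program (LP):** The variables are $\mu,\mu'\in\mathbb R_+^{S\times K}$ and $y\in\mathbb R_+^K$. The constraints are

$$
\begin{aligned}
&\mu'_{i,a}\le e^{c(i,u)}\sum_{j\in S}p(j\,|\,i,u)\,\mu_{j,a} &&\forall\,(i,u)\in K,\ a\in K,\\
&\sum_{(k,u)\in K}\mu_{i,(k,u)}\,e^{c(k,u)}p(j\,|\,k,u)\le\sum_{u\in\mathcal U}\mu'_{i,(j,u)} &&\forall\, i,j\in S,\\
&y(u\,|\,i)\le\mu_{i,(i,u)} &&\forall\,(i,u)\in K,\\
&\sum_{u\in\mathcal U}y(u\,|\,i)=1 &&\forall\, i\in S.
\end{aligned}\tag{LP}
$$

The first two lines are (4) written out. Only feasibility matters, so the objective may be taken to be zero.

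We need two lemmas. The first restricts the support of the elements of $\mathcal C$, and the second constructs elements with large support.

**Lemma 3.1.** *Let $(\mu,\mu')\in\mathcal C$. For every $m\le L$:*

(a) *$\mu_{j,a}=0$ if $j\notin D_m$ and $a\in D_m\times\mathcal U$;*

(b) *$\mu_{j,a}=0$ if $j\in I_m$ and $a\in(D_m\times\mathcal U)\setminus A_m$;*

(c) *$\ell_mB\mu'Br_m=\alpha_m\,\ell_mB\mu Br_m$.*

*Proof.* We use induction on $m$. Part (a) is vacuous for $m=1$. In general, a state $j\notin D_m$ lies in some $I_k$ with $k<m$, and $D_m\times\mathcal U\subset(D_k\times\mathcal U)\setminus A_k$. So (a) follows from (b) for the index $k$.

By (a), the vector $\phi:=\mu Br_m$ vanishes outside $D_m$. Multiply the first inequality in (4) by $\ell_m$ on the left and by $Br_m$ on the right. Lemma 2.1(b) gives

$$
\ell_mB\mu'Br_m\le\ell_mM\phi=\alpha_m\ell_mB\phi. \tag{5}
$$

Multiply the second inequality in (4) by $\ell_mB$ on the left and by $r_m$ on the right. This gives

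$$
\ell_mB\mu'Br_m\ge\ell_mB\mu Mr_m=\alpha_m\ell_mB\phi+\ell_mB\mu\sigma_m. \tag{6}
$$

The last term in (6) is nonnegative. Comparing with (5), we obtain (c) and $\ell_mB\mu\sigma_m=0$. Since $\ell_mB$ is positive on $I_m$ and $\sigma_m$ is positive on $(D_m\times\mathcal U)\setminus A_m$, part (b) follows. ∎

For $\theta\ge1$ and a real polynomial $g=g(x)$, define the $S\times K$ matrix

$$
W(g):=\sum_{m=1}^L\phi_m(g)\,\ell_m,\qquad
\phi_m(g):=\theta^{2(L-m)}\big(\theta\, g(\alpha_m)\,r_m+g(\alpha_m+1)\,r_{m+1}\big).
$$

The map $g\mapsto W(g)$ is linear, and $W(g)\ge0$ whenever $g\ge0$ on $[0,\infty)$. We write $xg$ for the polynomial $x\mapsto xg(x)$.

**Lemma 3.2.** *If $g>0$ on $[0,\infty)$, then $(W(g),W(xg))\in\mathcal C$ for all large $\theta$. Moreover, for all large $\theta$,*

$$
W(1)_{j,a}\ge1\qquad\text{whenever } j\in D_m,\ a\in A_m,\ m\le L. \tag{7}
$$

*Proof.* Write $\phi_m=\phi_m(g)$ and $\phi'_m=\phi_m(xg)$. Since $Mr_{m+1}\ge0$,

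$$
M\phi_m-B\phi_m'\ \ge\ \theta^{2(L-m)}\big(\theta\, g(\alpha_m)\,\sigma_m-(\alpha_m+1)\,g(\alpha_m+1)\,Br_{m+1}\big).
$$

The vector $Br_{m+1}$ is supported in $D_{m+1}\times\mathcal U$. By (3) and $\sigma_m\ge0$, the right-hand side is nonnegative for large $\theta$. Multiplying by $\ell_m$ on the right and summing over $m$ gives the first inequality in (4).

For the second inequality, fix $j\in S$ and $i\in I_k$. The $(j,i)$ entry of $W(xg)B-W(g)M$ is

$$
\sum_{m=1}^L\big[\phi'_m(j)(\ell_mB)_i-\phi_m(j)(\ell_mM)_i\big]. \tag{8}
$$

The terms with $m<k$ vanish, because $(\ell_mB)_i=0$ and, by (2), $(\ell_mM)_i=0$. By Lemma 2.1(b), the term with $m=k$ equals

$$
\big(\phi_k'(j)-\alpha_k\phi_k(j)\big)(\ell_kB)_i=\theta^{2(L-k)}g(\alpha_k+1)\,r_{k+1}(j)\,(\ell_kB)_i .
$$

If $j\notin D_{k+1}$, this term and all terms with $m>k$ are zero. If $j\in D_{k+1}$, it is a positive multiple of $\theta^{2(L-k)}$, whereas the terms with $m>k$ are $O(\theta^{2(L-k)-1})$. Hence (8) is nonnegative for large $\theta$.

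Finally, $W(1)_{j,a}\ge\theta\, r_m(j)\,\ell_m(a)$, which gives (7). ∎

**Theorem 3.1.** *For any finite $S$ and $\mathcal U$, any kernel $p$ and any real cost $c$, the following hold.*

(i) *The program (LP) is feasible. A stationary policy is the $y$-component of a feasible point if and only if it is conserving.*

(ii) *Let $(\mu,\mu',y)$ be feasible. Let $v$ be either $y$ itself or any pure policy with $y(v(i)\,|\,i)>0$ for all $i$. Then $v$ is optimal among all admissible controls from every initial state:*

$$
\lim_{n\to\infty}\frac1n\log J_n^v(i)=\lambda_i^*\qquad\forall\, i\in S.
$$

(iii) *There is a constant $C$, depending only on $p$ and $c$, such that every such $v$ satisfies $J_n^v(i)\le C\,J_n^*(i)$ for all $i\in S$ and $n\ge1$.*

*Proof.* Let $(\mu,\mu',y)$ be feasible, and suppose that $i\in I_m$ and $y(u\,|\,i)>0$. Then $\mu_{i,(i,u)}>0$, so $(i,u)\in A_m$ by Lemma 3.1(b). Thus $y$ is conserving.

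Conversely, if $y$ is conserving, Lemma 3.2 shows that $(W(1),W(x),y)$ is feasible for large $\theta$. This proves (i).

The policies $v$ in (ii) are conserving. Parts (ii) and (iii) therefore follow from Lemma 2.2, with $C=\kappa^2$. ∎

**Remark 3.1.** The program has $2s^2|\mathcal U|+s|\mathcal U|$ variables and $O(s^2|\mathcal U|^2)$ constraints. Up to sign, each coefficient is $0$, $1$, or an entry of $M$. Given $M$, finding an optimal policy thus reduces in strongly polynomial time to one linear feasibility problem. The input here is $M$, whose bit length can be much larger than that of $c$.

### A. The semi-infinite linear program

The optimal costs can be irrational when $M$ is rational (see Example 5.2), so we need more than (LP) to obtain them. For a triple of matrices $\xi=(\xi^0,\xi^1,\xi^2)$ and $t\in\mathbb R$, write

$$
\xi[t]:=t^2\xi^0-2t\,\xi^1+\xi^2 .
$$

The superscripts on $\xi$ are indices.

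**Semi-infinite program (LP$_\infty$):** The variables are $\mu^0,\mu^1,\mu^2\in\mathbb R^{S\times K}$, $\nu^0,\nu^1,\nu^2\in\mathbb R^{S\times S}$, $y\in\mathbb R^K$ and $\beta\in\mathbb R^S$.

$$
\begin{aligned}
&\text{Maximize }\sum_{j\in S}\beta_j\ \text{ subject to:}\\
&(\mu^0,\mu^1,y)\ \text{is feasible for (LP)},\qquad(\mu^0+\mu^1,\ \mu^1+\mu^2)\in\mathcal C,\\
&\nu^0\le\mu^0B,\qquad\nu^0\mathbf 1=\mathbf 1,\qquad\nu^1\mathbf 1=\beta,\\
&\mu[t]\ge0,\qquad 0\le\nu[t]_{ji}\le(\mu[t]B)_{ii}\qquad\forall\, i,j\in S,\ t\in\mathbb R.
\end{aligned}
$$

The condition $a_0t^2-2a_1t+a_2\ge0$ for all $t$ is equivalent to $a_0,a_2\ge0$ and $a_1^2\le a_0a_2$. So (LP$_\infty$) is also a second-order cone program with $O(s^2|\mathcal U|)$ cones of dimension three.

**Lemma 3.3.** *At any feasible point of (LP$_\infty$), and for every $m\le L$,*

$$
(\mu^1B)_{ji}=\alpha_m(\mu^0B)_{ji}\qquad\text{for } i,j\in I_m, \tag{9}
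$$

$$
\nu^1_{ji}=\alpha_m\nu^0_{ji}\qquad\text{for } i\in I_m,\ j\in S. \tag{10}
$$

*Proof.* Put $w_k:=\ell_mB\mu^kBr_m$. Apply Lemma 3.1(c) to the two pairs in $\mathcal C$. We get $w_1=\alpha_mw_0$ and $w_1+w_2=\alpha_m(w_0+w_1)$, so that $w_2=\alpha_m^2w_0$. Therefore

$$
\ell_mB\,\mu[\alpha_m]\,Br_m=\alpha_m^2w_0-2\alpha_mw_1+w_2=0.
$$

All factors on the left are nonnegative, and both $\ell_mB$ and $r_m$ are positive on $I_m$. Hence $(\mu[\alpha_m]B)_{ji}=0$ for $i,j\in I_m$. The last constraint then gives $\nu[\alpha_m]_{ji}=0$ for $i\in I_m$ and all $j$.

A polynomial that is nonnegative on $\mathbb R$ has zero derivative wherever it vanishes. Applying this to $(\mu[t]B)_{ji}$ and $\nu[t]_{ji}$ at $t=\alpha_m$ gives (9) and (10). ∎

**Theorem 3.2.** *For any finite $S$ and $\mathcal U$, any kernel $p$ and any real cost $c$, the maximum in (LP$_\infty$) is attained. Every optimal solution satisfies*

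$$
\beta_j=e^{\lambda_j^*}\qquad\forall\, j\in S,
$$

*and its component $y$ has the properties in Theorem 3.1. In particular, $\bar\lambda^*=\log\max_j\beta_j$.*

*Proof.* Consider a feasible point. Since $\nu[t]\ge0$ for all $t$, we have $\nu^0\ge0$, so $\nu^0$ is a stochastic matrix. Suppose that $\nu^0_{ji}>0$ with $i\in I_m$. Then $(\mu^0B)_{ji}>0$, and Lemma 3.1(a) gives $j\in D_m$. Hence $\alpha_m\le\Lambda_j$. By (10), $\beta_j$ is an average of such numbers $\alpha_m$, so $\beta_j\le\Lambda_j$.

It remains to find a feasible point with $\beta_j=\Lambda_j$ for all $j$. Let $y$ be conserving and put $\mu^k:=W(x^k)$ for $k=0,1,2$. Take $\theta$ so large that the conclusions of Lemma 3.2 hold for both $g=1$ and $g=1+x$. The first line of constraints is then satisfied, and $\mu[t]=W((t-x)^2)\ge0$.

For each $j$, choose $m$ with $j\in D_m$ and $\alpha_m=\Lambda_j$, and choose $i\in I_m$. Set

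$$
(\nu^0_{ji},\nu^1_{ji},\nu^2_{ji}):=(1,\alpha_m,\alpha_m^2),
$$

and let the other entries in row $j$ be zero. By (7), $(\mu^0B)_{ji}\ge1$ and $(\mu^0B)_{ii}\ge1$. Since $r_{m+1}(i)=0$, the definition of $W$ gives

$$
(\mu[t]B)_{ii}=(\mu^0B)_{ii}\,(t-\alpha_m)^2\ge(t-\alpha_m)^2=\nu[t]_{ji}.
$$

All constraints hold, with $\beta_j=\Lambda_j$. By Lemma 2.2, $\Lambda_j=e^{\lambda_j^*}$. ∎

### B. Continuous time

The same programs solve the problem for a continuous-time chain with finite $S$ and $\mathcal U$ and rate matrix $Q(j\,|\,i,u)$. Call a progressively measurable control admissible if

$$
f(X_t)-\int_0^t\sum_jQ(j\,|\,X_\tau,Z_\tau)f(j)\,d\tau
$$

is a martingale for every $f:S\to\mathbb R$. Its cost is $\limsup_{t\to\infty}t^{-1}\log\mathbb E_i\exp\int_0^tc(X_\tau,Z_\tau)\,d\tau$.

**Corollary 3.1.** *Put $M_{(i,u),j}:=Q(j\,|\,i,u)+(c(i,u)+\eta)\delta_{ij}$, with $\eta$ so large that $M$ is nonnegative and has positive row sums. Use these entries in place of $e^{c(i,u)}p(j\,|\,i,u)$ in both programs. Then any pure policy obtained from (LP) as in Theorem 3.1(ii) is optimal from every state. The optimal cost from $i$ is $\beta_i-\eta$, where $\beta$ is optimal for (LP$_\infty$).*

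*Proof.* Definition 2.1 and the analysis of the two programs use only that $M$ is nonnegative with positive row sums. Hence the pure policy $v$ is conserving, and $\beta_i=\Lambda_i$.

Let $i\in I_m$ and $k\le m$. Since $Mr_k\ge\alpha_kBr_k$, the process

$$
\exp\Big(\int_0^t\big(c(X_\tau,Z_\tau)+\eta-\alpha_k\big)d\tau\Big)\,r_k(X_t)
$$

is a submartingale under every admissible control. As $r_k(i)>0$ for all $k\le m$, every control has cost at least $\Lambda_i-\eta$ from $i$.

Under $v$, the Feynman–Kac formula gives the expectation in the cost as $e^{-\eta t}(e^{tM_v}\mathbf 1)_i$. As in Lemma 2.2, the set $I_1\cup\dots\cup I_m$ is closed for $M_v$, and the restriction of $M_v$ to it has spectral radius $\Lambda_i$. So $v$ has cost at most $\Lambda_i-\eta$. ∎

## IV. The dynamic programming equations

We return to discrete time. A feasible point of (LP$_\infty$) contains a solution of the multiplicative dynamic programming equation on each block.

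**Theorem 4.1.** *Take any feasible point of (LP$_\infty$) and any $m\le L$. Put $\Psi:=\mu^0B\mathbf 1_{I_m}$, where $\mathbf 1_{I_m}$ is the indicator vector of $I_m$. Then $\Psi$ is nonnegative, positive on $I_m$, and zero outside $D_m$. For every $i\in I_m$,*

$$
\alpha_m=\frac{(\mu^1B)_{ii}}{(\mu^0B)_{ii}},\qquad e^{\lambda_i^*}=\max_{k\le m}\alpha_k, \tag{11}
$$

$$
\alpha_m\Psi_i=\min_{u\in\mathcal U}\ e^{c(i,u)}\sum_{j\in D_m}p(j\,|\,i,u)\,\Psi_j. \tag{12}
$$

*The minimum is attained at every $u$ with $y(u\,|\,i)>0$.*

*Proof.* The constraints on $y$ give $(\mu^0B)_{ii}\ge1$. Together with Lemma 3.1(a), this proves the claims about the sign and support of $\Psi$. The identities (11) follow from (9) and Lemma 2.2.

Multiply $B\mu^1\le M\mu^0$ on the right by $B\mathbf 1_{I_m}$ and use (9). This shows that $M\Psi-\alpha_mB\Psi$ is nonnegative on $I_m\times\mathcal U$. By Lemma 2.1(b), $\ell_m(M\Psi-\alpha_mB\Psi)=0$. Hence $M\Psi-\alpha_mB\Psi$ vanishes on $A_m$. Since $y$ is conserving, (12) and the last claim follow. ∎

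Suppose that the chain is irreducible under every pure policy. By (2), $I_1$ is closed under any pure conserving policy, so $I_1=S$. In this case (12) is the usual eigenvalue equation $e^{\bar\lambda^*}\Psi=T\Psi$.

## V. Comments on the linear program of [4]

Let $\tilde c(i,q,u):=c(i,u)-\sum_jq_j\log\big(q_j/p(j\,|\,i,u)\big)$. The primal program of [4] has as variables $\beta,V\in\mathbb R^S$ and a stationary policy $y$. It minimizes $\sum_i\beta_i$ subject to

$$
\beta_i\ge\sum_jq_j\beta_j,\qquad
\beta_i+V_i\ge\sum_uy(u\,|\,i)\,\tilde c(i,q,u)+\sum_jq_jV_j, \tag{13}
$$

for all $i$ and all probability vectors $q$ on the possible successors of $i$. Theorems 3.1 and 4.1 of [4] assert that the optimal $\beta$ satisfies $\max_i\beta_i=\bar\lambda^*$, and that the minimizer has a pure optimal policy in the associated game.

**Example 5.1.** Let $S=\mathcal U=\{1,2\}$ and $c\equiv0$. Let $p(j\,|\,i,u)=9/10$ if $j=u$, and $1/10$ otherwise. Every control has cost zero, so $\bar\lambda^*=0$.

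Take $y\equiv1/2$. For every $q$,

$$
\sum_uy(u\,|\,i)\,\tilde c(i,q,u)=-\sum_jq_j\log q_j+\log\frac3{10}\le\log\frac35 .
$$

Thus $V=0$ and $\beta_1=\beta_2=\log(3/5)$ satisfy (13). The first constraint in (13) forces $\beta_1=\beta_2$, so an optimal solution has $\max_i\beta_i\le\log(3/5)<\bar\lambda^*$.

Against a pure policy, the maximizer obtains zero by choosing the true transition kernel. Hence no pure policy is optimal in the game.

The discrepancy arises because $q$ is chosen without seeing the realized action. Averaging $\tilde c$ over $u$ then replaces the rows of $M$ by their geometric mean, whereas a randomized control produces their arithmetic mean.

The next example shows why we use a finite program for the policy and a semi-infinite one for the cost.

**Example 5.2.** There are two states, and the controller either stays or switches, deterministically. In state $1$, let $e^c$ equal $2$ for staying and $1$ for switching. In state $2$, let it equal $3$ for staying and $2$ for switching.

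Let $y$ always switch. Set the columns of $\mu$ and $\mu'$ that correspond to staying equal to zero. For the columns $(1,\text{switch})$ and $(2,\text{switch})$, take

$$
\mu=\begin{pmatrix}1&1\\2&1\end{pmatrix},\qquad \mu'=\begin{pmatrix}2&1\\2&2\end{pmatrix}.
$$

This integer point is feasible for (LP). So always switching is optimal, and $e^{\lambda_i^*}=\sqrt2$ for both states.

A finite linear program with rational coefficients has a rational value whenever its value is finite. Consequently, no finite program whose coefficients are rational when $M$ is rational can have the value $e^{\bar\lambda^*}$, or $\bar\lambda^*$, for every model.

## VI. Further directions

Finiteness of the action set enters through Tucker's theorem and the attainment in (1). An extension to compact action sets, or to general state spaces, would need substitutes for both. Also, Lemmas 3.1 and 3.3 show that neither program is strictly feasible. It would be useful to have bounds on the loss incurred by a point that satisfies the constraints only approximately.
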